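# CONVEX FUNCTIONALS OF CLASS C″ IN SEPARABLE BANACH SPACES NOT CONTAINING c₀

Claude

*Autonomous unpublished manuscript*

In 1940 Goldstine[1] showed that a functional of class $C''$ has a proper relative minimum wherever its first variation vanishes and its second variation has a positive lower bound on the unit sphere. His proof rests on the convexity of the functional near the point. His hypothesis, however, makes the second variation the square of an equivalent inner product norm, so that a Banach space to which it applies must be isomorphic to a Hilbert space. One is thus led to ask which spaces carry a functional of class $C''$ with a well-posed minimum, and whether such a minimum can always be accounted for by a convex functional of the same class.

The second question is a case of a standing problem: whether a separable space having a bump function of class $C^k$ has an equivalent norm of class $C^k$. For $k=1$ the answer is affirmative.[2] Haydon[3] found non-separable counterexamples and recorded the separable problem as open for $k>1$. For $k=2$ the closest earlier result is that of Fabian, Whitfield and Zizler,[4] who obtained, in separable spaces not containing $c_0$, a norm which has a Lipschitz derivative on the unit sphere and is twice differentiable in the sense of Gâteaux. The approximation theorems of Deville, Fonf and Hájek and of Hájek and Talponen[5] yield norms of class $C''$ only when one such norm is already at hand.

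It is proved below that *a separable Banach space which does not contain $c_0$, and which has a bump function of class $C''$, has an equivalent norm of class $C''$*. This settles the case $k=2$ for all separable spaces not containing $c_0$, and in particular for the separable reflexive ones. In the spaces to which the theorem applies, every convex functional with Lipschitz derivative on a bounded convex region is shown to be a uniform limit of convex functionals of class $C''$ with uniformly bounded second variations. It follows that in any separable Banach space a well-posed minimum of a functional of class $C''$ is also a well-posed minimum of a convex local minorant of class $C''$. Nothing is asserted about $k>2$, or about bump functions on spaces that are non-separable or contain $c_0$.

**1. The hypotheses.** Throughout the paper $X\ne\{0\}$ is a real separable Banach space, and class $C''$ means twice continuously differentiable in the sense of Fréchet. A norm is of class $C''$ if it is so away from the origin. A *bump function* is a functional with bounded non-empty support. A minimum of $f$ at $x_0$ is *well-posed* if $x_0$ has a neighborhood in which $f\ge f(x_0)$ and in which every sequence with $f(x_k)\to f(x_0)$ converges to $x_0$. We shall be concerned with the following hypotheses:

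(a) Some functional of class $C''$ on a region of $X$ has a well-posed minimum.

(b) The space $X$ has a bump function of class $C''$ and no subspace isomorphic to $c_0$.

(c) The space $X$ has an equivalent norm of class $C''$ whose second derivative is bounded on the unit sphere.

(d) Some convex functional of class $C''$ on $X$ has a well-posed minimum.

LEMMA 1.1. *The hypotheses* (a) *and* (b) *are equivalent. If they hold, then $X$ is reflexive and has an equivalent norm whose square has a Lipschitz derivative. For this norm there is a functional $b$ of class $C''$ on $X$, with bounded second derivative, which vanishes near the origin and equals $1$ for $\|x\|\ge1$.*

We use the following known theorem.[6] If a Banach space has a bump function with Lipschitz derivative, or if it has one with locally Lipschitz derivative and does not contain $c_0$, then it has an equivalent norm whose square has a Lipschitz derivative, and is therefore reflexive.

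Under (a) we may suppose, after translation and dilation, that $x_0=0$, that $f(0)=0$, that the first two derivatives of $f$ are bounded for $\|x\|\le2$, and that $f\ge\mu>0$ for $1\le\|x\|\le2$. Let $\theta$ be a smooth function equal to $0$ below $\mu/3$ and to $1$ above $2\mu/3$. Put $b=\theta(f)$ for $\|x\|<2$ and $b=1$ elsewhere. The theorem just quoted applies to $1-b$ and gives (b) and the required norm. A further dilation adapts $b$ to that norm.

Under (b) the same theorem shows that $X$ is reflexive. If $\beta$ is the bump function, then $\beta^{-2}$, taken as $+\infty$ where $\beta=0$, is lower semicontinuous, bounded below, and finite only on a bounded set. By Stegall's principle[7] there is a continuous linear functional $\ell$ such that $\beta^{-2}-\ell$ attains its minimum at a point to which all minimizing sequences converge. This is (a), and the lemma is proved.

Until the end of §4 we assume (a) and fix the norm and the functional $b$ of the lemma. The letter $C$ denotes constants depending only on these data.

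A *form* is a continuous quadratic form $S$, with norm $\sup|S(\xi)|$ over the unit sphere. A form *of finite rank* is a finite sum of squares of continuous linear functionals. Since $X$ has type 2, Kwapień's theorem[8] shows that every operator $T$ from $X$ to $X^*$ factors through a Hilbert space, the product of the norms of the factors being at most $C\|T\|$. By the inequality between the arithmetic and geometric means,

(1.1) *every form $H$ is majorized by a non-negative form $S$ with $\|S\|\le C\|H\|$.*

We need inequalities for second variations which may fail to exist at some points. Let $f$ be continuous on an open set and $R(\xi)$ homogeneous of degree two. We write $\delta^2f\le R$ if $f(x+s\xi)-s^2R(\xi)/2$ is concave in $s$ along every segment in the set, and we define $\delta^2f\ge R$ similarly. These are local conditions. Put

$$\Delta_\xi f(x)=f(x+\xi)+f(x-\xi)-2f(x).$$

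By Schwarz's theorem on the generalized second derivative, $\delta^2f\le R$ holds as soon as $\Delta_{s\xi}f(x)\le s^2R(\xi)$ for each $x$ and $\xi$ and all sufficiently small $s$. When $f'$ is locally Lipschitz, the inequality may be checked by differentiating twice almost everywhere on each line.

Let $[f]$ be the least $A$ such that $-A\|\xi\|^2\le\delta^2f\le A\|\xi\|^2$ on the set under consideration. If $[f]$ is finite on a convex open set, then $f'$ exists and has Lipschitz constant at most $2[f]$, and

$$|f(x)-T_yf(x)|\le\tfrac12[f]\,\|x-y\|^2,\qquad T_yf(x)=f(y)+\delta f(y,x-y).\tag{1.2}$$

These familiar facts follow by mollification and polarization on finite-dimensional sections. By (1.2), if $f_k\to f$ uniformly on a ball and $[f_k-f]$ is bounded, then $f_k'\to f'$ uniformly on each smaller concentric ball.

If $f(x)=\min_zJ(x,z)$ and the minimum is attained at $z$, then for any competitors $z^+$ and $z^-$

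$$\Delta_\xi f(x)\le J(x+\xi,z^+)+J(x-\xi,z^-)-2J(x,z).\tag{1.3}$$

Fix increasing finite-dimensional subspaces $F_j$ with dense union, and let $d_j(x)$ be the square of the distance from $x$ to $F_j$. The $d_j$ are convex, and $[d_j]\le C$ by (1.3). With a sequence $\ell_j$ dense in the unit sphere of $X^*$ we define, after Kadec,[2]

$$\chi(x)=\|x\|^2+\sum_{j\ge1}2^{-j}\big(d_j(x)+\ell_j(x)^2\big).$$

This functional is strictly convex, $[\chi]\le C$, and $\|x\|^2\le\chi(x)\le3\|x\|^2$.

LEMMA 1.2. *If $\chi(x_k)-T_y\chi(x_k)\to0$, then $x_k\to y$. In particular this is so if $x_k\to y$ weakly and $\chi(x_k)\to\chi(y)$.*

Indeed, each term of $\chi$ is convex, so the corresponding difference tends to zero for each term separately. The first term shows that the sequence is bounded, and the terms $\ell_j^2$ then show that it converges weakly to $y$. Consequently $d_j(x_k)\to d_j(y)$ for every $j$. Since $d_j(y)\to0$, the sequence is relatively compact, and the lemma follows.

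LEMMA 1.3. *If $K$ is a form of finite rank and $|\cdot|$ is an equivalent norm, there is a finite-dimensional subspace $E$ such that to every $\xi$ corresponds an $e$ in $E$ with $K(\xi-e)=0$ and $|e|\le2|\xi|$.*

To see this, take the quotient of $X$ by the null space of $K$, and enclose its unit ball in a polytope whose vertices have norm less than $2$. The span of preimages of these vertices, chosen of norm at most $2$, serves as $E$.

**2. Methods of combining functionals.** By a *mean* we understand an infinitely differentiable function $\Theta$ on $\mathbb R^m$ whose first partial derivatives $\Theta_i$ are non-negative and have sum $1$. Adding a number to all the arguments adds it to $\Theta$. Means, and also convex means, are closed under composition. If the $u_i$ have locally Lipschitz derivatives, then almost everywhere on each line

$$\delta^2\Theta(u_1,\dots,u_m)=\sum\Theta_i\,\delta^2u_i+\sum\Theta_{ik}\,\delta u_i\,\delta u_k.\tag{2.1}$$

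The last sum is a form depending continuously on the point. Hence, given a point and $\gamma>0$, it is at most $K(\xi)+\gamma\|\xi\|^2$ in a neighborhood of that point, with a fixed $K$ of finite rank.

The greatest and the least of $s_1,\dots,s_m$ are exceeded by the respective means

$$t+t\log\sum e^{s_i/t},\qquad t-t\log\Big(m^{-1}\sum e^{-s_i/t}\Big)$$

by positive amounts which tend uniformly to zero with $t>0$. The first is convex. We refer to their substitution for a maximum or minimum as *softening*.

We also need a convex mean which agrees with the maximum away from the diagonal.[9] Fix an even, convex, infinitely differentiable $\vartheta$ with $\vartheta(s)=|s|$ for $|s|\ge1$, and put

$$m_\sigma(s,t)=\tfrac12(s+t)+\tfrac12\sigma\,\vartheta\big((s-t)/\sigma\big).$$

Then $\max\le m_\sigma\le\max+\sigma$, with $m_\sigma=\max$ when $|s-t|\ge\sigma$. For this mean the last sum in (2.1) lies between $0$ and $C\sigma^{-1}(\delta u_1-\delta u_2)^2$.

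LEMMA 2.1. *Let $u_1,u_2,\dots$ be continuous on an open set, and suppose that at every point $x$*

$$\limsup_{j\to\infty,\ z\to x}u_j(z)<\sup_ju_j(x).$$

*For every $\sigma>0$ there is a functional $u$, with $\sup u_j\le u\le\sup u_j+\sigma$, which near each point is a convex mean of finitely many $u_j$. If all the $u_j$ are convex, or all are weakly lower semicontinuous, then so is $u$.*

For the proof put $v_1=u_1$ and $v_{n+1}=m_{\sigma/2^n}(v_n,u_{n+1})$. This sequence increases, and its limit $u$ satisfies the inequalities and the last assertion. Near a given point there are $i$ and $\gamma>0$ such that $u_j\le u_i-\gamma$ for all large $j$. Hence $v_{n+1}=v_n$ there for all large $n$, which proves the remaining assertion.

A functional will be called *$\varepsilon$-elementary* if near each point it has the form

$$\Theta(q_1+\rho_1,\dots,q_m+\rho_m),\tag{2.2}$$

where $\Theta$ is a convex mean, the $q_i$ are continuous convex polynomials of degree at most two, and the $\rho_i$ are continuous convex functionals with $[\rho_i]\le\varepsilon$. On a convex set such a functional is convex. The property is preserved by taking convex means and by adding a convex polynomial of degree at most two. Multiplication by $c>0$ replaces $\varepsilon$ by $c\varepsilon$, since $c\,\Theta(\cdot/c)$ is a convex mean.

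The next lemma shows that approximation by these functionals is a local matter.

LEMMA 2.2. *Let $f$ be convex, with $[f]$ finite, on a bounded convex open set $U$. Suppose that every point has a neighborhood on which $f$ is the uniform limit of $\varepsilon$-elementary functionals $u$ with $[u-f]\le A$. Then, for every $\gamma>0$, $f$ is the uniform limit on $U$ of $(\varepsilon+\gamma)$-elementary functionals $w$ with $[w-f]\le A+\gamma$.*

We may add $t\chi$, with $t>0$ arbitrarily small, to $f$ and to its local approximations. It therefore suffices, by Lemma 1.2, to treat the case in which the sets $\{D_y<c\}$, where $D_y=f-T_yf$ and $c>0$, form a basis of neighborhoods at each point $y$.

For each $y$ choose a ball $V_y$ about $y$ whose double lies in the neighborhood given by the hypothesis, and choose $0<c_y\le1$ with $\{D_y<4c_y\}\subset V_y$. Countably many of the sets $\{D_y<c_y\}$ cover $U$. Denote the corresponding data by $y_n,D_n,c_n,V_n$, and take $\Lambda$ such that $\|D_n'\|\le\Lambda-1$ on $U$ for all $n$.

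Choose a decreasing sequence $0<\beta_n<1$ such that $\sum\beta_n/c_n$ is as small as we please and the numbers $\sigma_n=\beta_nc_n/4$ satisfy $10\sum_{m>n}\sigma_m\le\sigma_n$. Take local approximations $u_n$ with $|u_n-f|\le\sigma_n$ and $\|u_n'-f'\|\le\beta_n$ on $V_n$. The functional

$$v_n=(1-\beta_n)u_n+\beta_n(T_{y_n}f+2c_n)$$

is $\varepsilon$-elementary on $V_n$, and $v_n-f=(1-\beta_n)(u_n-f)+\beta_n(2c_n-D_n)$. Hence on $V_n$

$$v_n-f\le9\sigma_n,\qquad\|v_n'-f'\|\le\Lambda\beta_n,\qquad[v_n-f]\le A+\beta_1[f].$$

Moreover $v_n-f>3\sigma_n$ where $D_n<c_n$, and $v_n-f<-3\sigma_n$ where $D_n>3c_n$.

For a given $N$ put $w_{N+1}=f$, and for $n=N,\dots,1$ define

$$w_n=m_{\sigma_n}(v_n,w_{n+1})\ \text{ where }D_n<4c_n,\qquad w_n=w_{n+1}\ \text{ where }D_n>3c_n.$$

The two definitions agree on the overlap because $w_{n+1}\ge f$. By induction $0\le w_n-f\le10\sum_{m\ge n}\sigma_m$. It follows that $w_n=v_n$ on $\{D_n<c_n\}$ whenever $N\ge n$. On this set, therefore, $w_1$ is independent of $N\ge n$ and is locally a convex mean of some of $v_1,\dots,v_n$. Its limit $w$ as $N\to\infty$ is thus $\varepsilon$-elementary and as close to $f$ as we please.

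At each point $w_{n+1}'-f'$ is a convex combination of $0$ and of the $v_m'-f'$ with $m>n$. Hence $\|v_n'-w_{n+1}'\|\le2\Lambda\beta_n$, and (2.1) gives

$$[w_n-f]\le\max\big([v_n-f],[w_{n+1}-f]\big)+C\Lambda^2\beta_n/c_n.$$

Thus $[w-f]\le A+\beta_1[f]+C\Lambda^2\sum\beta_n/c_n$, and the lemma is proved.

**3. Upper bounds for the second variation.** A functional $G$ with locally Lipschitz derivative will be said to be *of type* $(A,\varepsilon)$ if every point has a neighborhood on which

$$\delta^2G\le S(\xi)+K(\xi)+\varepsilon'\|\xi\|^2.\tag{3.1}$$

Here $S$ is a non-negative form with $\|S\|\le A$, the form $K$ is of finite rank, and $\varepsilon'<\varepsilon$. All three may depend on the neighborhood, and no bound is imposed on $K$.

By (2.1) and the continuity of its coefficients, a mean of functionals of type $(A,\varepsilon)$ is of the same type. For the same reason $\theta(G)$ is of type $(LA,L\varepsilon)$ if $\theta$ is smooth and $0\le\theta'\le L$. Types add when functionals are added, and they are unchanged on passing to $s^2G(x/s)$.

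The following lemma is the only place where the continuity of $\delta^2b$ is used.

LEMMA 3.1. *There is a constant $c>0$ such that for every $0<\varepsilon<1$ there is a weakly lower semicontinuous functional $w$ of type $(C,C\varepsilon)$, with $0\le w\le1$, which equals $0$ for $\|x\|\le c$ and $1$ for $\|x\|\ge1$.*

Let $N_j$ consist of the first $j$ terms of a dense sequence in $X$ beginning with $0$. Choose a finite non-empty set $L_j$ of linear functionals of norm one such that $p_j=\max_{\ell\in L_j}|\ell|$ agrees with the norm on all differences of points of $N_j$. By (1.1) there are non-negative forms $S_y\ge\frac12\delta^2b(y,\cdot)$ of norm at most $C$. Put

$$u_j(x)=\min_{y\in N_j}\ \max_{\ell\in L_j}\Big\{T_yb(x)+S_y(x-y)+\varepsilon\|x-y\|^2+2[b]\,\ell(x-y)^2\Big\}.$$

We show that $u_j(x)\ge b(x)$ for fixed $x$ and all large $j$. Choose $a>0$ so that the second variation of $b$ oscillates in norm by at most $\varepsilon$ on the closed ball of radius $a$ about $x$. If $\|x-y\|\le a$, the first three terms in the braces have sum at least $b(x)$ by Taylor's theorem. If $\|x-y\|>a$ and $N_j$ contains a point within $a/4$ of $x$, then

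$$p_j(x-y)\ge\|x-y\|-a/2\ge\|x-y\|/2,$$

and the desired inequality follows from (1.2).

On the other hand $u_j(z)\le T_yb(z)+C\|z-y\|^2$ for every $y$ in $N_j$. Thus the upper limit occurring in Lemma 2.1 is at most $b(x)$, and $u_j(z)\le C\|z\|^2$.

Each expression in braces is convex and of type $(C,C\varepsilon)$. Soften the maxima and minima so as to increase $u_j$ by a positive amount not exceeding $1/(8j)$. The resulting functionals are weakly lower semicontinuous, being continuous non-decreasing functions of finitely many continuous convex ones. Lemma 2.1, with $\sigma=1/8$, now gives a weakly lower semicontinuous $u$ of type $(C,C\varepsilon)$ such that $b\le u\le C\|x\|^2+1/4$. We take $w=\theta(u)$, where $\theta$ is a fixed smooth non-decreasing function equal to $0$ below $1/2$ and to $1$ above $1$.

LEMMA 3.2. *Let $r$ be convex, with $[r]\le1$, on an open ball $U$. For every $0<\varepsilon<1$ and $\eta>0$ there is a weakly lower semicontinuous functional $G$ of type $(C,C\varepsilon)$ on $U$ with $r\le G\le r+\eta$.*

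To prove this we fix a large integer $n$ and put

$$W_j(x)=4^{-n-j}+2\sum_{k=n}^{n+j}4^{-k}w(2^kx).$$

The $k$th term is locally constant outside the set $c\le2^k\|x\|\le1$. Near any point at most $C$ terms are therefore non-constant, and $W_j$ is of type $(C,C\varepsilon)$. Considering the dyadic interval containing $\|x\|$, we find that

$$\tfrac12\min(\|x\|^2,4^{-n})<W_j(x)\le4^{-n-j}+C\min(\|x\|^2,4^{-n}).$$

Now let $N_j$ consist of the first $j$ terms of a sequence dense in $U$, and put

$$u_j(x)=\max_{y\in N_j}T_yr(x)+\min_{y\in N_j}W_j(x-y).$$

Since $T_yr\le r$, we have $u_j\le r+C4^{-n}$, and the upper limit in Lemma 2.1 is at most $r(x)$. For fixed $x$ and large $j$ the minimum is less than $4^{-n}/2$. At a point $y$ furnishing it we then have $W_j(x-y)>\|x-y\|^2/2$, whence $u_j(x)>r(x)$ by (1.2). It remains to soften $u_j$ with an error at most $4^{-n}/j$ and to apply Lemma 2.1 with $\sigma=4^{-n}$.

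We next pass to a convex envelope. The weak semicontinuity just obtained ensures that the envelope is furnished by measures on $X$ itself, and a strictly convex penalty makes these measures vary continuously.

LEMMA 3.3. *Let $r$ be convex, with $[r]\le1$, near a point $x_0$, and let $0<\varepsilon<1$. On some ball about $x_0$ the functional $r$ is the uniform limit of convex functionals $\psi$ of type $(C,\varepsilon)$ with $[\psi]\le2$.*

Since $\varepsilon$ is arbitrary, it is enough to obtain the type $(C,C\varepsilon)$. Suppose that $x_0=0$ and that $r$ is given for $\|x\|<2a$. Let $B$ be the closed ball of radius $a$ and $V$ the open ball of radius $a/4$.

In the weak topology $B$ is compact and metrizable, and it has the same Borel sets as in the norm topology. The probability measures $\nu$ on this compact space form a compact metrizable convex set, on which the barycenter $\bar\nu$ is weakly continuous.

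Take a dense sequence $\lambda_i$ in $X^*$ and numbers $c_i>0$ with $\sum c_i^2(1+\|\lambda_i\|^4)\le1$. Let $\Phi$ be the map into Hilbert space with coordinates $c_i\cos\lambda_i$ and $c_i\sin\lambda_i$. It is weakly continuous on $B$, and

$$|\Phi|\le1,\qquad|\delta\Phi|\le\|\xi\|,\qquad|\delta^2\Phi|\le\|\xi\|^2.$$

The vector $\int\Phi\,d\nu$ determines the characteristic functional of $\nu$, and hence $\nu$.

For small $0<t\le\varepsilon$ take $G$ from Lemma 3.2 with $\eta=t^2$. For $x$ in $V$ define

$$J(x,\nu)=\tfrac12r(2x-\bar\nu)+\tfrac12\int(G+t\chi)\,d\nu+t^2\Big|\int\Phi\,d\nu\Big|^2,\qquad\psi(x)=\min_\nu J(x,\nu).$$

The function $J$ is jointly convex and lower semicontinuous, and it is strictly convex in $\nu$. The minimum is therefore attained at a unique $\nu_x$, and $\psi$ is convex. Jensen's inequality and comparison with the unit mass at $x$ give

$$r(x)+\frac t2\int\chi\,d\nu_x\le\psi(x)\le r(x)+\frac t2\chi(x)+\frac32t^2.\tag{3.2}$$

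Thus $\psi$ is bounded, hence continuous, and tends uniformly to $r$ as $t\to0$. Keeping $\nu$ fixed in (1.3) shows that $[\psi]\le2$. For small $t$, (3.2) also gives $\int\|y\|^2d\nu_x\le3a^2/16+3t<a^2/2$. More than half the mass of $\nu_x$ therefore lies in the interior of $B$.

We claim that $\int\alpha\,d\nu_x$ is continuous in $x$ for every bounded $\alpha$ which is continuous in the *norm* topology. Let $x_k\to x$. By lower semicontinuity every limit point of $\nu_{x_k}$ minimizes $J(x,\cdot)$, so that $\nu_{x_k}\to\nu_x$. The terms of $J$ involving $r$, $G$, $\chi$ and $\Phi$ are separately lower semicontinuous, and their sum converges to its value at the limit. Hence $\int\chi\,d\nu_{x_k}\to\int\chi\,d\nu_x$.

By Skorokhod's representation theorem[10] there are random points $Y_k$ and $Y$, with laws $\nu_{x_k}$ and $\nu_x$, such that $Y_k\to Y$ weakly with probability one. The non-negative variables $\chi(Y_k)-T_Y\chi(Y_k)$ have expectations tending to zero, by the last paragraph and dominated convergence. By Lemma 1.2 every subsequence has a further subsequence along which $Y_k\to Y$ in norm with probability one. The claim follows.

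Now fix $x_1$ in $V$, and choose a norm-compact subset of the interior of $B$ whose measure under $\nu_{x_1}$ exceeds $1/2$. Cover it by finitely many open balls whose doubles lie in $B$ and on whose doubles (3.1) holds for $G$, with forms $S_i$ and $K_i$. Choose continuous $\alpha_i\ge0$, vanishing outside the respective balls, whose sum $\alpha$ is at most $1$ and equals $1$ on the compact set. Put

$$m_i=\int\alpha_i\,d\nu_x,\qquad m=\sum m_i.$$

These numbers are continuous in $x$, and $m>1/2$ near $x_1$.

For such $x$ and small $\xi$, let $\nu^\pm$ be obtained from $\nu_x$ by translating its part $\alpha\nu_x$ through $\pm2\xi/m$. The barycenter moves by $\pm2\xi$, so the first term of $J(x\pm\xi,\nu^\pm)$ is that of $J(x,\nu_x)$. By (1.3) and the bounds for $\Phi$,

$$\begin{aligned}\Delta_\xi\psi(x)&\le\frac12\sum_i\int\alpha_i\,\Delta_{2\xi/m}(G+t\chi)\,d\nu_x+24t^2\|\xi\|^2\\&\le\frac2{m^2}\sum m_iS_i(\xi)+4\sum K_i(\xi)+C\varepsilon\|\xi\|^2.\end{aligned}$$

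The first form on the last line has norm at most $C$. Near $x_1$ it differs from its value at $x_1$ by at most $\varepsilon$ in norm. Hence $\psi$ is of type $(C,C\varepsilon)$, as was to be proved.

**4. Two-sided bounds.** The inequality (3.1) still permits the second variation to oscillate between $0$ and $S$. We now approximate $\psi$ by functionals whose second variations, apart from a form of finite rank, oscillate very little.

LEMMA 4.1. *Let $0<\varepsilon\le1/6$, and let $\psi$ be one of the functionals of Lemma* 3.3. *Every point of its domain is the center of a ball on which $\psi$ is the uniform limit of convex functionals $\phi$, with $[\phi]\le C/\varepsilon^2$, having the following property. Near each point $\phi=q+\rho$, where $q$ is a non-negative form, $\rho$ is strictly convex, and $\delta^2\rho\le K'(\xi)+C\varepsilon\|\xi\|^2$ with $K'$ of finite rank.*

Let the point be the origin. On an open ball $U$ of radius $2a$ we have

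$$\delta^2\psi\le R=S+K+\varepsilon\|\cdot\|^2,\qquad\|S\|\le C.$$

We first construct an approximation $f$ without regard to the size of $[f]$.

The function $S_j(x)=\min_{y\in F_j}S(x-y)$ is a non-negative form, $S_j\le Cd_j$, and $S-S_j$ is of finite rank. Apply Lemma 1.3 to $K+S-S_j$ and the norm $(S_j+\varepsilon\|\cdot\|^2)^{1/2}$, and enlarge the resulting space $E_j$ so that it contains $F_j$. Given $x$ in $U$, let $y_0$ be a nearest point of $F_j$, let $e$ correspond to $\xi=x-y_0$, and put $y=y_0+e$. Then $y$ is in $E_j$ and

$$R(x-y)\le9\big(S_j(x)+\varepsilon d_j(x)\big).$$

The right side tends to zero. For large $j$ the point $y$ is therefore in $U$, and

$$\psi(x)\le T_y\psi(x)+\tfrac92\big(S_j(x)+\varepsilon d_j(x)\big).\tag{4.1}$$

Fix a small $\tau>0$. The affine functions $T_y\psi$, with $y$ in $E_j\cap U$, form a totally bounded family in the uniform norm on $U$. Softening a finite maximum of them and adding a small constant, we obtain a convex mean $h_j$ of affine functions such that

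$$\sup_{y\in E_j\cap U}T_y\psi<h_j\le\psi+\tau/j\quad\text{on }U.$$

Put $\omega(s)=12\tau\big((\tau^2+s)^{1/2}-\tau\big)$ and

$$u_j=h_j+\omega(S_j)+\omega(\varepsilon d_j).$$

All three terms are convex, since $S_j$ and $d_j$ are squares of seminorms. As $\omega'(0)=6$, (4.1) gives $u_j(x)>\psi(x)$ for fixed $x$ and large $j$. As $\omega(s)\le12\tau s^{1/2}$, the upper limit in Lemma 2.1 is at most $\psi(x)$, and $u_j\le\psi+\tau+Ca\tau$. For any prescribed $\eta>0$ that lemma thus furnishes a convex $f$ on $U$, with $\psi\le f\le\psi+\eta$, which is locally a convex mean $\Theta$ of finitely many $u_j$.

The second variation of $h_j$ is bounded by a form of finite rank. That of $\omega(\varepsilon d_j)$ is at most $C\varepsilon\|\xi\|^2$, because $\omega$ is concave and $0<\omega'\le6$. That of $\omega(S_j)$ at $x$ is

$$Q_{j,x}(\xi)=\frac{12\tau}{(\tau^2+S_j(x))^{1/2}}\Big(S_j(\xi)-\frac{S_j(x,\xi)^2}{\tau^2+S_j(x)}\Big),$$

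where $S_j(x,\xi)$ is the associated bilinear form. By Schwarz's inequality $Q_{j,x}$ lies between a positive multiple of $S_j$ and $12S_j$, and $|Q_{j,x}-Q_{j,x_1}|\le o(1)S_j$ as $x\to x_1$.

Given $x_1$, put $Q=\sum\Theta_jQ_{j,x_1}$, the coefficients being evaluated at $x_1$. In (2.1) the last sum is non-negative, and the coefficients which are positive at $x_1$ change by factors tending to $1$. Hence in a neighborhood of $x_1$

$$(1-\varepsilon)Q\le\delta^2f\le Q+K'+C\varepsilon\|\cdot\|^2,\qquad0\le Q\le12S,\tag{4.2}$$

with $K'$ of finite rank.

To recover a uniform bound for the second variation we average $f$ with $\psi$.[11] For $\|x\|<a$ put

$$\phi_0(x)=\min_{\|z\|\le a/2}\Big\{(1-\varepsilon)f(x-\varepsilon z)+\varepsilon\psi\big(x+(1-\varepsilon)z\big)+S(z)+\chi(z)\Big\}.$$

This functional is convex, and the minimum is attained at a unique point $z_x$. The convexity of $\psi$ and comparison with $z=0$ give

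$$\psi(x)+\|z_x\|^2\le\phi_0(x)\le\psi(x)+\eta.$$

In particular $\phi_0$ is continuous, and $\|z_x\|<a/2$ if we take $\eta<a^2/4$.

The point $z_x$ depends continuously on $x$. For if $x_k\to x$, every weak limit point of $z_{x_k}$ is a minimizer and hence equals $z_x$. The four terms in braces are weakly lower semicontinuous and their sum converges to its value at the limit, so that $\chi(z_{x_k})\to\chi(z_x)$. Lemma 1.2 then applies.

In (1.3) take first $z^\pm=z_x\pm\xi/\varepsilon$. The argument of $f$ is unchanged, and we find $[\phi_0]\le C/\varepsilon^2$.

Next fix $x_2$, and let $Q$ and $K'$ be the forms in (4.2) for the point $x_1=x_2-\varepsilon z_{x_2}$. Taking $z^\pm=z_x$ and using the continuity of $z_x$, we find near $x_2$ that

$$\delta^2\phi_0\le Q+K'+C\varepsilon\|\cdot\|^2.\tag{4.3}$$

Finally, the convexity of $Q$ gives $Q(\xi)\le(1-\varepsilon)^{-1}Q(\xi-\varepsilon\zeta)+\varepsilon Q(\zeta)$. Since $\varepsilon Q\le2S$, it follows that

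$$(1-\varepsilon)^3Q(\xi)\le(1-\varepsilon)^2Q(\xi-\varepsilon\zeta)+2S(\zeta).$$

Put $q=\frac12(1-\varepsilon)^3Q$. By the last inequality and the lower bound in (4.2), the expression in braces, less $q(x)$, is jointly convex on a product of balls about $x_2$ and $z_{x_2}$. For $x$ near $x_2$ its minimum is attained in the second ball, so that $\phi_0-q$ is convex near $x_2$. By (4.3) its second variation is at most $K'+C\varepsilon\|\cdot\|^2$. The functionals $\phi=\phi_0+t\chi$, with $0<t\le\min(\varepsilon,\eta)$, thus have all the properties required.

The form of finite rank can now be absorbed into a mean, with a bound that does not depend on its rank.

LEMMA 4.2. *Let $\rho$ be strictly convex near $x_1$, with $[\rho]\le A$ and $\delta^2\rho\le K+\varepsilon\|\cdot\|^2$, where $K$ is of finite rank. On a neighborhood of $x_1$ the functional $\rho$ is the uniform limit of $9\varepsilon$-elementary functionals $u$ with $[u]\le A+9\varepsilon+1$.*

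Take $E\ne\{0\}$ from Lemma 1.3, applied to $K$ and the norm of $X$, and let $E_0$ be a small closed ball about the origin of $E$. For $p$ in $E^*$ put

$$\rho_p(x)=\min_{e\in E_0}\{\rho(x+e)-p(e)\}.$$

Let $p_1$ be the restriction of $\rho'(x_1)$ to $E$. For $(x,p)=(x_1,p_1)$ the only minimizer is $e=0$. The boundary of $E_0$ being compact, there are a closed ball $P$ about $p_1$ and an open ball $V$ about $x_1$ such that the minimizer is interior to $E_0$ whenever $x$ is in $V$ and $p$ in $P$. We may also suppose that the restriction of $\rho'(x)$ to $E$ lies in $P$ for all $x$ in $V$. Then $\rho=\max_{p\in P}\rho_p$ on $V$.

Each $\rho_p$ is convex. For small $\xi$ we may in (1.3) shift the minimizer by $\mp e$, where $K(\xi-e)=0$ and $\|\xi-e\|\le3\|\xi\|$. This shows that $[\rho_p]\le9\varepsilon$. In the uniform norm on $V$ the map $p\mapsto\rho_p$ is Lipschitz. Hence $p\mapsto\rho_p'$ is uniformly continuous in the uniform norm on a smaller concentric ball $V'$.

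With normalized Lebesgue measure on $P$,$$r_t=t\log\int_Pe^{\rho_p/t}\,dp$$

tends uniformly to $\rho$ as $t\to0$. The function $\rho_p(x+s\xi)-As^2\|\xi\|^2/2$ is jointly concave in $(p,s)$, being a minimum of jointly concave functions. By Prékopa's theorem[12] that the marginals of a logarithmically concave function are logarithmically concave, $\delta^2r_t\le A\|\xi\|^2$. Since the $\rho_p$ are convex, differentiation of $r_t$ then shows that

$$t^{-1}\operatorname{Var}\,\delta\rho_p(x,\xi)\le A\|\xi\|^2,\tag{4.4}$$

the variance being taken with respect to the probability measure proportional to $e^{\rho_p(x)/t}dp$.

Keeping $t$ fixed, replace the integral by a Riemann sum, and put $u=t\log\sum c_ie^{\rho_{p_i}/t}$. This is a convex mean of the $\rho_{p_i}$, and the last sum in (2.1) is the discrete counterpart of the left side of (4.4). As the partition is refined, $u$ converges to $r_t$ and the discrete variance to that in (4.4), uniformly for $x$ in $V'$ and $\|\xi\|\le1$. For a fine partition, therefore, $[u]\le9\varepsilon+A+1$, and the proof is complete.

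The results of the last two sections are combined in the following lemma.

LEMMA 4.3. *There is a constant $M$ with the following property. If $r$ is convex, with $[r]\le1$, near a point, then on a neighborhood of that point it is the uniform limit of $\frac14$-elementary functionals $u$ with $[u]\le M$.*

Let $0<\varepsilon\le1/6$, and consider the functionals $\psi$ and $\phi$ of Lemmas 3.3 and 4.1. Apply Lemma 4.2 to $\rho$ in each local decomposition $\phi=q+\rho$, noting that $[q]$ and $[\rho]$ are at most $[\phi]$. We see that $\phi$ is locally a uniform limit of $C\varepsilon$-elementary functionals with $[u]\le C/\varepsilon^2$. By Lemma 2.2, with $\gamma=\varepsilon$, this holds on the whole ball on which $\phi$ is defined, with a larger $C$. It therefore holds for $\psi$ near each point of its domain. A second application of Lemma 2.2 extends it to the ball of Lemma 3.3, and so it holds there for $r$. We finally fix $\varepsilon$ so that $C\varepsilon\le1/4$.

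**5. The principal theorems.** The preceding lemma can be applied again to the small remainders $\rho_i$ in (2.2), and repetition of this step removes them altogether.

THEOREM 5.1. *Let $X$ be a separable Banach space which has a bump function of class $C''$ and does not contain $c_0$. There is a constant $M'$ such that every convex functional $f$ with Lipschitz derivative on a bounded convex open set $U$ is the uniform limit on $U$ of convex functionals $F$ of class $C''$ with $[F]\le M'[f]$.*

A change to an equivalent norm affects only the constant, so we may use the norm of Lemma 1.1. We may also suppose that $[f]=1$, the case $[f]=0$ being trivial. Let $\eta>0$ and $\varepsilon_k=2^{-k}$. Beginning with $f_0=f$, we construct $\varepsilon_k$-elementary functionals $f_k$ on $U$ such that

$$|f_{k+1}-f_k|\le\eta\,\varepsilon_{k+1},\qquad[f_{k+1}-f_k]\le(M+3)\varepsilon_k.\tag{5.1}$$

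Suppose that $f_k$ has been found, and represent it near a given point in the form (2.2), with $[\rho_i]\le\varepsilon_k$. By Lemma 4.3 each $\rho_i$ is, on a common ball about the point, the uniform limit of $(\varepsilon_k/4)$-elementary functionals $\tilde\rho_i$ with $[\tilde\rho_i]\le M\varepsilon_k$. The functionals

$$u=\Theta(q_1+\tilde\rho_1,\dots,q_m+\tilde\rho_m)$$

are $(\varepsilon_k/4)$-elementary and converge uniformly to $f_k$.

On a smaller ball the derivatives $\tilde\rho_i'$ converge uniformly as well. When (2.1) is written for $u$ and for $f_k$, all terms therefore converge uniformly except those containing $\delta^2\tilde\rho_i$ and $\delta^2\rho_i$. These differ in all by at most $(M+1)\varepsilon_k\|\xi\|^2$. Hence eventually $[u-f_k]\le(M+2)\varepsilon_k$, and Lemma 2.2, with $\gamma=\varepsilon_k/4$, supplies $f_{k+1}$.

By (5.1) the $f_k$ converge to a convex $F$ with $|F-f|\le\eta$ and $[F]\le2M+7$. It remains to show that $F$ is of class $C''$.

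Fix $x$ in $U$. In the formula (2.1) for $f_k$ the terms containing $\delta^2\rho_i$ contribute at most $\varepsilon_k\|\xi\|^2$, and the remaining terms constitute a form depending continuously on the point. There is consequently a form $H_k$ with $[f_k-H_k]\le2\varepsilon_k$ near $x$. By (5.1),

$$[F-H_k]\le(2M+8)\varepsilon_k$$

on the same neighborhood. Thus $F'$ differs near $x$ from a bounded linear operator $A_k$ by a map with Lipschitz constant at most $(4M+16)\varepsilon_k$. The $A_k$ therefore form a Cauchy sequence, and their limit is the Fréchet derivative of $F'$ at $x$. Since $x$ was arbitrary, $F''$ exists everywhere. The same Lipschitz estimate shows that $F''$ remains within $(4M+16)\varepsilon_k$ of $A_k$ near $x$, so that it is continuous. This proves the theorem.

THEOREM 5.2. *For a separable Banach space the hypotheses* (a), (b), (c) *and* (d) *are equivalent. In particular, a separable Banach space not containing $c_0$ has a bump function of class $C''$ if and only if it has an equivalent norm of class $C''$.*

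In view of Lemma 1.1, and since (d) implies (a), we have only to pass from (b) to (c) and from (c) to (d).

Under (b), apply Theorem 5.1 to the square of the norm of Lemma 1.1 on the open ball of radius $2$. We obtain a convex $F$ of class $C''$, with bounded second derivative, such that $|F(x)-\|x\|^2|\le1/4$. On averaging $F(x)$ and $F(-x)$ we may suppose it even.

The set $F\le1$ is closed, convex and symmetric, and it lies between the balls of radii $1/2$ and $3/2$. Its gauge $N$ is therefore an equivalent norm, determined for $x\ne0$ by the equation $F(x/N(x))=1$. Where $F(x)=1$, convexity gives $\delta F(x,x)\ge F(x)-F(0)\ge3/4$. The implicit function theorem now shows that $N$ is of class $C''$, and two differentiations of the equation show that $N''$ is bounded on the unit sphere. This is (c).

If $N$ is as in (c), then $N^4$ is convex and of class $C''$ on the whole space, and its minimum at the origin is well-posed. This is (d). The last assertion of the theorem follows because a suitable smooth function of a norm of class $C''$ is a bump function of that class.

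We return in conclusion to the minimum problems from which we started. Let $f$ be a functional and $g$ a map into a Banach space $Y$, both of class $C''$ near a point $x_0$ with $g(x_0)=0$. We suppose, as in Goldstine's sufficiency theorem, that $\delta g(x_0,\cdot)$ maps onto $Y$ and that its null space $X_1$ is the range of a continuous projection $\pi$. The problem without side conditions is the case $Y=\{0\}$.

THEOREM 5.3. *Let $X$ be a separable Banach space, and let $f$ and $g$ satisfy the assumptions just made. In order that $x_0$ furnish a well-posed minimum of $f$ among the solutions of $g(x)=0$, it is necessary and sufficient that there be a convex functional $\varphi$ of class $C''$ on $X_1$, having the well-posed minimum $0$ at the origin, such that*

$$f(x)-f(x_0)\ge\varphi\big(\pi(x-x_0)\big)$$

*for all solutions $x$ near $x_0$.*

By the implicit function theorem the solutions near $x_0$ are the values of a map $x(\mu)$ of class $C''$ in the variable $\mu=\pi(x-x_0)$. The sufficiency is then evident.

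For the necessity we may suppose $X_1\ne\{0\}$. The functional $f(x(\mu))-f(x_0)$ has a well-posed minimum at the origin of $X_1$, so that by Theorem 5.2 this space has a norm $N$ as in (c). For a sufficiently small $0<a\le1$, the infimum $m(s)$ of that functional on the set $s\le N(\mu)\le a$ is positive and non-decreasing for $0<s\le a$. Put $m(s)=m(a)$ for $s>a$, and let

$$\theta(s)=\frac12\int_0^s(s-v)^2m(v)\,dv.$$

Then $\theta$ is increasing, convex and twice continuously differentiable, its first two derivatives vanish at $0$, and $0<\theta(s)\le m(s)$ for $0<s\le a$. The second derivative of $\theta(N)$ is bounded by a constant multiple of $\theta''(N)+\theta'(N)/N$, which tends to zero at the origin. Hence $\varphi=\theta(N)$ is of class $C''$ on all of $X_1$ and has the properties required.

---

[1] H. H. Goldstine, *Minimum problems in the functional calculus*, Bulletin of the American Mathematical Society, vol. 46 (1940), pp. 142–149; see Theorems 1.1 and 3.1.

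[2] For this result, and for Kadec's renorming by distances to finite-dimensional subspaces, see R. Deville, G. Godefroy and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Harlow, 1993, Chapter II.

[3] R. Haydon, *Trees in renorming theory*, Proceedings of the London Mathematical Society, (3), vol. 78 (1999), pp. 541–584; and *Smooth functions and partitions of unity on certain Banach spaces*, Quarterly Journal of Mathematics, (2), vol. 47 (1996), pp. 455–468.

[4] M. Fabian, J. H. M. Whitfield and V. Zizler, *Norms with locally Lipschitzian derivatives*, Israel Journal of Mathematics, vol. 44 (1983), pp. 262–276.

[5] R. Deville, V. Fonf and P. Hájek, *Analytic and $C^k$ approximations of norms in separable Banach spaces*, Studia Mathematica, vol. 120 (1996), pp. 61–74; P. Hájek and J. Talponen, *Smooth approximations of norms in separable Banach spaces*, Quarterly Journal of Mathematics, vol. 65 (2014), pp. 957–969. The device of making a supremum locally finite by slightly raising its terms, used in Lemma 2.1 and its applications, is borrowed from this line of work. It goes back to Kuiper and to Pechanec, Whitfield and Zizler.

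[6] Fabian, Whitfield and Zizler, loc. cit.; see also Deville, Godefroy and Zizler, op. cit., §V.3.

[7] C. Stegall, *Optimization of functions on certain subsets of Banach spaces*, Mathematische Annalen, vol. 236 (1978), pp. 171–176.

[8] The theorem concerns operators from a space of type 2 to one of cotype 2. See G. Pisier, *Factorization of Linear Operators and Geometry of Banach Spaces*, Providence, 1986, Chapter 3. For its bearing on quadratic forms see N. Kalton, S. V. Konyagin and L. Veselý, *Delta-semidefinite and delta-convex quadratic forms in Banach spaces*, arXiv:math/0605549.

[9] Such smooth maxima were used to piece together convex approximations by D. Azagra, *Global and fine approximation of convex functions*, Proceedings of the London Mathematical Society, (3), vol. 107 (2013), pp. 799–824.

[10] P. Billingsley, *Convergence of Probability Measures*, 2d edition, New York, 1999, §6.

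[11] The formula is a kernel average in the sense of H. H. Bauschke and X. Wang, Transactions of the American Mathematical Society, vol. 361 (2009), pp. 5947–5965. The term $S(z)$ is included here in order to preserve the lower bound in (4.2).

[12] A. Prékopa, *On logarithmic concave measures and functions*, Acta Scientiarum Mathematicarum, vol. 34 (1973), pp. 335–343.
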